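# MULTI-SPLITTINGS OF STIELTJES MATRICES AND THE LIMITS OF POLYNOMIAL ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-splittings of a Stieltjes matrix built from any number of M-splittings, which need not be symmetric. Let η be the smallest weight given to a component that a processor must compute. We prove that every eigenvalue of the iteration matrix satisfies
$$\eta(\operatorname{Im}\lambda)^2\le(1-|\lambda|^2)\,|1-\lambda|^2 .$$
For η > 0, a two-step recurrence then turns a convergence factor 1 − ε into one that is at most $(1+\sqrt{\eta\varepsilon}/5)^{-1}$. For η ≤ 1/2 we prove matching worst-case lower bounds using two splittings. If η > ε, the order $\sqrt{\eta\varepsilon}$ of the rate cannot be improved. If η ≤ ε, no polynomial method, GMRES included, improves on the unaccelerated iteration.

**Key words.** multi-splittings, Stieltjes matrices, polynomial acceleration, numerical range, parallel computation

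**AMS(MOS) subject classifications.** 65F10, 65F08, 15A60

## 1. Introduction

Suppose that the system
$$Ax=b$$
is to be solved in parallel by means of $K$ splittings $A=B_k-C_k$. The multi-splitting method of O'Leary and White [13] combines them through nonnegative diagonal matrices $D_k$ with sum $I$:
$$x_{i+1}=Hx_i+Gb,\qquad G=\sum_k D_kB_k^{-1},\qquad H=I-GA. \tag{1.1}$$
They proved convergence theorems, warned that convergence may be slow, and proposed using the method to precondition conjugate gradients. However, diagonal weights generally make $G$ nonsymmetric, even when $A$ and all the $B_k$ are symmetric. It is then unclear whether a rate of convergence ε can be raised to order $\sqrt\varepsilon$, or raised at all.

We settle this question, in the worst case and up to an absolute constant in the rate, for M-splittings of Stieltjes matrices. The answer depends on the smallest weight η given to a computed component. For $\rho(H)\le1-\varepsilon$ and $\varepsilon,\eta\le 1/2$, the best rate that polynomial acceleration can guarantee has order
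$$\varepsilon+\sqrt{\eta\varepsilon}.$$
The guarantee does not otherwise depend on the number of splittings, the blocks, or the size and entries of $A$. In particular, the inverse-multiplicity weights of [13] give a square-root gain whenever the multiplicity is bounded. Weights equal to 0 or 1 may allow no gain at all.

The unaccelerated iteration has been studied extensively; see, for example, [4], [5], [12]. Krylov multi-splitting algorithms were developed in [8]. A square-root gain is classical when $G$ is symmetric positive definite, as it is for unweighted additive Schwarz methods. Kahan obtained such a gain for point SOR on Stieltjes matrices; see [16].

For block methods with weights 0 or 1, known as restricted additive Schwarz methods [1], there is a maximum-norm convergence theory [6]. There are also bounds for versions with spectral coarse spaces [11], [15]. The difficulties with the energy norm are illustrated in [9]. We know of no earlier published work that determines the attainable acceleration in terms of the weights.

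In § 2 we prove the eigenvalue inequality and analyze an accelerated algorithm. Section 3 gives the lower bound. Section 4 applies the results to the constructions of [13].

## 2. Accelerated multi-splittings: definitions and theory

Unless stated otherwise, $A$ is an $n\times n$ Stieltjes matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Products, moduli, minima and inequalities of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. We write $d_k$ for the diagonal of $D_k$.

DEFINITION. A multi-splitting $(B_k,C_k,D_k)$ of $A$ is an *M-multi-splitting* if, for every $k$,

i) the off-diagonal entries of $B_k$ are nonpositive;

ii) $C_k\ge0$.

Its $k$th *block* $\Omega_k$ is the smallest index set that contains the support of $d_k$ and satisfies $(B_k)_{lm}=0$ for $l\in\Omega_k$, $m\notin\Omega_k$. Its *weight floor* is
$$\eta=\min\{(d_k)_l:\ l\in\Omega_k,\ 1\le k\le K\}.$$

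Thus $\Omega_k$ consists of the components that processor $k$ contributes and those on which they depend. A positive floor means that none of these components is discarded.

Since $B_k\ge A$, each $B_k$ is a nonsingular M-matrix. Hence $H=\sum_kD_kB_k^{-1}C_k\ge0$, and $G\ge0$ has a positive diagonal. Call a vector $\phi$ *admissible* if $\phi>0$ and $A\phi>0$; an example is $A^{-1}\mathbf 1$. For such a vector $H\phi<\phi$, so $\rho(H)<1$. Define
$$\pi=(I-H^T)^{-1}A\phi,\qquad \langle u,v\rangle=\sum_l\frac{\pi_l}{\phi_l}\,\bar u_lv_l,\qquad \|u\|_\phi^2=\langle u,u\rangle .$$
Because $I-H^T=AG^T$, we have
$$G^T\pi=\phi,\qquad H^T\pi\le\pi,\qquad \pi\ge A\phi>0. \tag{2.1}$$
The Cauchy–Schwarz inequality gives $|Hu|^2\le(H\phi)\,H(|u|^2/\phi)$. This yields Schur's test:
$$H\phi\le r_1\phi\ \text{ and }\ H^T\pi\le r_2\pi\quad\Longrightarrow\quad\|H\|_\phi^2\le r_1r_2. \tag{2.2}$$

A *polynomial method* has error $x_i-x=P(H)(x_0-x)$, where $P$ is real, $\deg P\le i$ and $P(1)=1$. The polynomial may depend on the data, as it does for GMRES applied to $GAx=Gb$.

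One might hope that symmetry of all the splittings would confine the spectrum of $I-H$ to an acute sector, at least for small $K$. It does not.

*Example.* Let $K=2$, $n\ge2$, $0\le\eta\le1/2$, $0<\beta<1$ and $\tau>0$. Define the tridiagonal Stieltjes matrix $A$ by
$$u^TAu=u_1^2+\sum_{l=1}^{n-1}\tau^l(u_l-u_{l+1})^2 ,$$
and take
$$B_1=\operatorname{diag}(A),\quad B_2=A+\frac{\beta}{1-\beta}e_1e_1^T,\quad D_2=\operatorname{diag}(\eta,\dots,\eta,1),\quad D_1=I-D_2 .$$
This is an M-multi-splitting with weight floor η. Since $B_2\mathbf 1=e_1/(1-\beta)$, we have $B_2^{-1}C_2=\beta\mathbf 1e_1^T$. As $\tau\to\infty$, the matrix $H$ tends to the matrix $H_\infty$ given by
$$(H_\infty u)_l=(1-\eta)u_{l+1}+\eta\beta u_1\quad(l<n),\qquad (H_\infty u)_n=\beta u_1 .$$
Back substitution shows that its nonzero eigenvalues are the numbers $(1-\eta)w$ with
$$w^n=\beta F_n(w),\qquad F_n(w)=\frac{1+\eta(w+\dots+w^{n-1})}{1-\eta}. \tag{2.3}$$
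For η = 0 these are the $n$th roots of β. So the eigenvalues obtainable from two symmetric splittings are dense in the unit disk.

A positive weight floor changes the picture: it forces the spectrum into a region with a cusp at 1.

THEOREM 1. *Consider an M-multi-splitting of a Stieltjes matrix with weight floor $\eta>0$. For every admissible φ and every $u\in\mathbb C^n$,*
$$\eta\,(\operatorname{Im}\langle u,Hu\rangle)^2\le\big(\|u\|_\phi^2-\|Hu\|_\phi^2\big)\,\|u-Hu\|_\phi^2 . \tag{2.4}$$
*In particular, every eigenvalue λ of $H$ satisfies*
$$\eta(\operatorname{Im}\lambda)^2\le(1-|\lambda|^2)\,|1-\lambda|^2 . \tag{2.5}$$

*Proof.* Let $\Phi=\operatorname{diag}(\phi)$. Replacing $A,B_k,C_k,u,\pi$ by $\Phi A\Phi,\Phi B_k\Phi,\Phi C_k\Phi,\Phi^{-1}u,\Phi\pi$ leaves (2.4) unchanged. We may therefore assume $\phi=\mathbf 1$. We use two facts.

First, the vectors
$$p_k=B_k^{-T}D_k\pi$$
are nonnegative, and $\sum_kp_k=\mathbf 1$ by (2.1). Each $p_k$ vanishes outside $\Omega_k$, since the rows of $B_k^{-1}$ indexed by $\Omega_k$ do.

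Second, for all $y,z\in\mathbb C^n$,
$$B_k|z|^2-C_k|y|^2\le2\operatorname{Re}\big[\bar z\,(B_kz-C_ky)\big]. \tag{2.6}$$
This is the standard "carré du champ" inequality for Markov generators. In component $l$, the right side minus the left side equals
$$(A\mathbf 1)_l|z_l|^2+\sum_{m\ne l}|(B_k)_{lm}|\,|z_l-z_m|^2+\sum_m(C_k)_{lm}|z_l-y_m|^2\ \ge 0 .$$

Now form the local corrections and average them in two ways:
$$v_k=B_k^{-1}Au,\qquad f=\sum_kd_kv_k=u-Hu,\qquad V=\sum_kp_kv_k .$$
For a purely imaginary number $s$, put
$$y=u+sV,\qquad z_k=y-(1+s)v_k .$$
These vectors are chosen so that
$$B_kz_k-C_ky=-sA(u-V)\quad\text{for every }k,\qquad \sum_kp_kz_k=u-V .$$
Apply (2.6) to $y$ and $z_k$, multiply by $p_k^T$, and sum over $k$. The right side becomes
$$-2\operatorname{Re}\big[s\,(u-V)^*A(u-V)\big],$$
which is zero because $A$ is symmetric. On the left we have $p_k^TB_k=\pi^TD_k$ and $\sum_kp_k^TC_k=\pi^TH\le\pi^T$. Therefore
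$$\pi^T\sum_kd_k|z_k|^2\le\pi^T|y|^2 .$$
Let $\sigma^2=\sum_kd_k|v_k-f|^2$, so that $\sum_kd_k|v_k|^2=|f|^2+\sigma^2$. Expanding $|z_k|^2$ gives
$$\pi^T\Big\{2\operatorname{Re}\big[(1+s)\bar yf\big]-(1+|s|^2)\big(|f|^2+\sigma^2\big)\Big\}\ge0 . \tag{2.7}$$

The weight floor controls the difference between the two averages. At each index, sum over the blocks containing that index. Since $V-f=\sum_k(p_k-d_k)(v_k-f)$, the Cauchy–Schwarz inequality gives
$$|V-f|^2\le\Big(\sum_k\frac{p_k^2}{d_k}-1\Big)\sigma^2\le\Big(\frac1\eta-1\Big)\sigma^2 .$$
Writing $y=u+sf+s(V-f)$, we obtain
$$
\begin{aligned}
2\operatorname{Re}[(1+s)\bar yf]
&\le2\operatorname{Re}[(1+s)\bar uf]+2|s|^2|f|^2+2|1+s|\,|s|\,|V-f|\,|f|\\
&\le2\operatorname{Re}[(1+s)\bar uf]+\Big(1+\frac1\eta\Big)|s|^2|f|^2+(1+|s|^2)\sigma^2 .
\end{aligned}
$$
Insert this in (2.7) and set $s=t\sqrt{-1}$. For every real $t$,
$$\big(2\operatorname{Re}\langle u,f\rangle-\|f\|_\phi^2\big)-2t\operatorname{Im}\langle u,f\rangle+\frac{t^2}{\eta}\|f\|_\phi^2\ge0 .$$
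The first term is $\|u\|_\phi^2-\|Hu\|_\phi^2$, and $\operatorname{Im}\langle u,f\rangle=-\operatorname{Im}\langle u,Hu\rangle$. The discriminant is nonpositive, which is (2.4). Taking $u$ to be an eigenvector gives (2.5). □

Under the map $\zeta=1/(1-\lambda)$, inequality (2.5) becomes the parabolic region
$$\eta(\operatorname{Im}\zeta)^2\le2\operatorname{Re}\zeta-1 . \tag{2.8}$$
Fitting a stationary recurrence to a spectral region by a conformal map is a classical technique [7]. The square-root gain at a cusp is used for a deltoid in [2]. For (2.8), two steps suffice.

```
ALGORITHM 1
Given η and ε in (0, 1], set α = η/12 and r = 1 − ε/4.
Let t be the positive root of t² = (1/r − 1)((1 + α)t + 2α).
Set θ = 1/(1 + t).
Choose x_0; set x_{−1} = x_0 and y_{−1} = H x_0 + G b.
For i = 0, 1, 2, ... until convergence
    y_i     = H x_i + G b
    x_{i+1} = (1 − α)θ x_i − αθ² x_{i−1}
              + (θ/r)[(1 + α) y_i − (1 − α)θ y_{i−1}].
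```

Each step needs one sweep of (1.1) and no inner products. The vectors φ, π and $p_k$ are not computed. Since $t^2\ge(\varepsilon/4)\,2\alpha=\eta\varepsilon/24$,
$$\theta\le\big(1+\sqrt{\eta\varepsilon}/5\big)^{-1}. \tag{2.9}$$

THEOREM 2. *Under the hypotheses of Theorem 1, Algorithm 1 is a polynomial method whose polynomials $P_i$ have the following properties.*

(a) *If $\rho(H)\le1-\varepsilon$, then $\rho(P_i(H))\le(2i+3)\theta^i$, and the asymptotic convergence factor is at most θ.*

(b) *If $\|H\|_\phi\le1-\varepsilon$ for an admissible φ, then*
$$\|P_i(H)\|_\phi\le(1+\sqrt2)(2i+3)\theta^i .$$
*Such a φ exists for $\varepsilon=(1-\rho(H))/2$.*

*Proof.* Replace $H$ by a scalar λ. The characteristic roots of the recurrence are the numbers $\theta z$ with
$$(z-1)^2+(1-\lambda/r)\big((1+\alpha)(z-1)+2\alpha\big)=0. \tag{2.10}$$
For λ = 1, one solution is $z=1+t=1/\theta$. So the four coefficients in Algorithm 1 sum to one, and it is a polynomial method.

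Suppose that λ satisfies (2.5) and $|\lambda|\le1-\varepsilon$. Then
$$r-|\lambda|\ge\tfrac34(1-|\lambda|),\qquad r+|\lambda|\ge r(1+|\lambda|),\qquad |r-\lambda|\ge\tfrac34|1-\lambda| .$$
It follows that $\lambda/r$ satisfies (2.5) with $27\eta/64$ in place of η. Thus $\zeta=1/(1-\lambda/r)$ satisfies
$$\tfrac{27}{64}\,\eta\,(\operatorname{Im}\zeta)^2\le2\operatorname{Re}\zeta-1 . \tag{2.11}$$

Assume that (2.10) has a solution with $|z|>1$. Then $w=(z+1)/(z-1)$ has positive real part, and (2.10) reads
$$2\zeta-1=-(1-\alpha)w-\alpha w^2 .$$
Hence $2\operatorname{Re}\zeta-1<\alpha(\operatorname{Im}w)^2$ and $2|\operatorname{Im}\zeta|\ge(1-\alpha)|\operatorname{Im}w|$. Together these give
$$2\operatorname{Re}\zeta-1<\frac{4\alpha}{(1-\alpha)^2}(\operatorname{Im}\zeta)^2\le\tfrac25\,\eta\,(\operatorname{Im}\zeta)^2,$$
which contradicts (2.11).

Both characteristic roots $\xi_1,\xi_2$ therefore have modulus at most θ. From $P_{-1}=P_0=1$ we get
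$$P_i(\lambda)=\xi_1^{i+1}+(1-\xi_1)\sum_{j=0}^i\xi_1^j\xi_2^{i-j},\qquad |P_i(\lambda)|\le(2i+3)\theta^i . \tag{2.12}$$

(a) By Theorem 1, these estimates apply to every eigenvalue of $H$. The corresponding roots $\xi_1,\xi_2$ are the eigenvalues of the block companion matrix of the recurrence. This proves both assertions.

(b) Let $Z=(I-H)^{-1}$, and let $\zeta=\langle f,Zf\rangle$ with $\|f\|_\phi=1$ be a point of its numerical range $W(Z)$. Put $u=Zf$. Then (2.4) is exactly (2.8); in particular $\operatorname{Re}\zeta\ge1/2$.

Write $\gamma=1-\varepsilon$. From $\|u-f\|_\phi\le\gamma\|u\|_\phi$ and $|\zeta|\le\|u\|_\phi$ we obtain
$$(1-\gamma^2)|\zeta|^2-2\operatorname{Re}\zeta+1\le0,$$
that is, $|1-1/\zeta|\le\gamma$. Thus (2.12) applies to $\lambda=1-1/\zeta$.

The theorem of Crouzeix and Palencia [3] states that $\|F(Z)\|\le(1+\sqrt2)\max_{W(Z)}|F|$ for every $F$ holomorphic near $W(Z)$. Taking $F(\zeta)=P_i(1-1/\zeta)$ gives the bound.

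For the last assertion, let $c=((1+\rho(H))/2)^2$, so that $\rho(H)<c<1$. Set $\pi=(cI-H^T)^{-1}\mathbf 1>0$ and $\phi=G^T\pi>0$. Then $H^T\pi\le c\pi$ and $A\phi=(I-H^T)\pi>0$. By (2.2), $\|H\|_\phi\le\sqrt c$. □

Keeping the weights away from zero could conceivably slow the underlying iteration by an arbitrary amount. The next theorem limits the loss to a factor η. It also gives an error bound in the Euclidean norm.

THEOREM 3. *Under the hypotheses of Theorem 1, let $\rho_*$ be the smallest spectral radius obtainable from the same splittings with any weights supported in the blocks $\Omega_k$. Let $\lambda_1$ be the smallest eigenvalue of $A$, and let $b_{\max}$ be the largest diagonal entry of the $B_k$. Then*
$$1-\rho(H)\ge\eta(1-\rho_*),$$
*and Algorithm 1 with $\varepsilon=\eta(1-\rho_*)/4$ satisfies*
$$\|P_i(H)\|_2\le4(2i+3)\sqrt{b_{\max}/\lambda_1}\,\Big(1+\frac{\eta\sqrt{1-\rho_*}}{10}\Big)^{-i}. \tag{2.13}$$
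*The right side also bounds the relative Euclidean residual after $i$ steps of GMRES applied to $GAx=Gb$.*

*Proof.* First let $A$ be irreducible. Given $u$ with $Au\ge0$, let $v_k\ge0$ agree with $B_k^{-1}Au$ on $\Omega_k$ and vanish elsewhere. On $\Omega_k$ we have $Av_k\le B_kv_k=Au$. Outside $\Omega_k$ we have $Av_k\le0\le Au$. Thus $A(u-v_k)\ge0$.

The cone $\{u:Au\ge0\}$ consists of nonnegative vectors. It is closed under minima, because the off-diagonal entries of $A$ are nonpositive. It is therefore preserved by the continuous map
$$\Psi(u)=\min_k\,(u-v_k).$$
Note that $\Psi(u)_l$ is the least of the numbers $(B_k^{-1}C_ku)_l$ with $l\in\Omega_k$, and that none of these exceeds $u_l$.

Apply Brouwer's theorem to the map $u\mapsto u+\Psi(u)$, normalized so that the components sum to one. We obtain a nonzero $u$ in the cone with $\Psi(u)=cu$ for some $c\ge0$. By irreducibility, $u>0$.

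The iteration matrix $H'$ for any weights supported in the blocks satisfies $H'u\ge cu$, so $c\le\rho_*$. For the given weights, a minimizing splitting has weight at least η at each index. Hence
$$Hu\le\big(1-\eta(1-\rho_*)\big)u,\qquad u>0,\qquad Au\ge0. \tag{2.14}$$
If $A$ is reducible, all the $B_k$ decompose along its irreducible components, and we construct $u$ on each component. So (2.14) holds in general, and the first assertion follows.

Perron vectors of the components give a vector $\psi>0$ with $A\psi\ge\lambda_1\psi$. Put $\phi=\sqrt{u\psi}$. The inequality of the arithmetic and geometric means gives
$$\frac{A\phi}{\phi}\ge\frac12\Big(\frac{Au}{u}+\frac{A\psi}{\psi}\Big)\ge\frac{\lambda_1}{2}\mathbf 1,$$
so φ is admissible. Since $H\psi\le\psi$,
$$H\phi\le\sqrt{(Hu)(H\psi)}\le\sqrt{1-4\varepsilon}\;\phi .$$
By (2.2), $\|H\|_\phi\le(1-4\varepsilon)^{1/4}\le1-\varepsilon$.

It remains to compare norms. We have $B_k^{-1}\ge\operatorname{diag}(B_k)^{-1}$, so $G\ge I/b_{\max}$. Together with (2.1), this gives
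$$\lambda_1/2\le\pi_l/\phi_l\le b_{\max}.$$
Theorem 2(b) and (2.9) now yield (2.13). GMRES minimizes the Euclidean norm of the preconditioned residual over all polynomial methods, so it obeys the same bound. □

The sign condition on $A$ can be relaxed. For a matrix $M$ with positive diagonal, let $\widehat M$ have the same diagonal and off-diagonal entries $-|M_{lm}|$.

COROLLARY. *Let $A$ be real symmetric with $\widehat A$ Stieltjes. Suppose that the $B_k$ are real with positive diagonals, that $\widehat B_k-|C_k|=\widehat A$ for all $k$, and that the weight floor η is positive. Then (2.5) and Theorem 2(a) hold.*

*Proof.* Take φ, π and $p_k$ from the M-multi-splitting $(\widehat B_k,|C_k|,D_k)$ of $\widehat A$, and scale so that $\phi=\mathbf 1$. Inequality (2.6) holds with $\widehat B_k|z|^2-|C_k||y|^2$ on the left, because the difference of the two sides is at least $(\widehat A\mathbf 1)|z|^2$. The rest of the two proofs is unchanged, with the iteration matrix of the comparison multi-splitting used in the inequality $\sum_kp_k^T|C_k|\le\pi^T$. □

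## 3. Limits of acceleration

We now show that the order $\sqrt{\eta\varepsilon}$ in (2.9) is the right one.

THEOREM 4. *Let $0\le\eta\le1/2$ and $0<\varepsilon<1$, and put*
$$\vartheta=\begin{cases}1-\varepsilon&\text{if }\eta\le\varepsilon,\\ \exp(-3\sqrt{\eta\varepsilon})&\text{if }\eta>\varepsilon.\end{cases}$$
*For every $i\ge1$ and $0<\delta<1$ there are a tridiagonal Stieltjes matrix, an M-multi-splitting of it, and a real vector $v\ne0$ with the following properties.*

(a) *There are two splittings, both symmetric. The weight floor is at least η, and $\rho(H)\le1-\varepsilon$.*

(b) *Every real polynomial $P$ with $\deg P\le i$ and $P(1)=1$ satisfies*
$$\rho(P(H))\ge(1-\delta)\vartheta^i,\qquad \|P(H)v\|_2\ge(1-\delta)\vartheta^i\|v\|_2 .$$

Since $I-H$ is nonsingular, $v$ can be made either the initial error or the initial preconditioned residual.

*Proof.* Put $\gamma=1-\varepsilon$ and $R=\min(\gamma,1-\eta)$. Call a number *attainable* if it is an eigenvalue of $H$ for some tridiagonal example satisfying (a).

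Every $\lambda\in[0,\gamma]$ is attainable: take $n=1$, $A=1$, $B_1=B_2=1/(1-\lambda)$ and equal weights.

Next we show that every point of the circle $|\lambda|=R$ is a limit of attainable numbers. Choose $0<r<r'<R/(1-\eta)\le1$, and take $\beta=r^n$ in the example of § 2. On $|w|\le r'$, the polynomials $F_n$ of (2.3) converge uniformly to the zero-free function
$$\frac{1-(1-\eta)w}{(1-\eta)(1-w)} .$$
For large $n$ they therefore have uniformly bounded holomorphic logarithms on this disk. For each $n$th root of unity ω, the map
$$w\mapsto r\omega\exp\big(n^{-1}\log F_n(w)\big)$$
then sends the disk into itself. It has a fixed point, which solves (2.3) and lies within $O(1/n)$ of $r\omega$.

For large $n$ there is no solution of (2.3) with $|w|\ge r'$, because there
$$\beta\,|F_n(w)|/|w|^n\le(r/r')^nF_n(r')<1 .$$
So $\rho(H_\infty)<R$. Taking τ large preserves this inequality and moves the eigenvalues arbitrarily little. Letting $r$ approach $R/(1-\eta)$ proves the claim.

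The next step is the Bernstein–Walsh argument; see [14]. Let $E=\{|\lambda|\le R\}\cup[0,\gamma]$. Let $g$ be the Green function of its complement with pole at infinity, and let μ be harmonic measure on $\partial E$ seen from 1. If $\deg P\le i$, then $\log|P|-i\,g$ is subharmonic outside $E$ and bounded above near infinity. With $P(1)=1$, this and Jensen's inequality give
$$\int|P|^2\,d\mu\ge\exp\Big(2\int\log|P|\,d\mu\Big)\ge e^{-2i\,g(1)}. \tag{3.1}$$

If $\eta\le\varepsilon$, then $E$ is the disk of radius γ, and $e^{-g(1)}=\gamma=\vartheta$. Otherwise $R=1-\eta<\gamma$. The map $J(\lambda)=\lambda/R+R/\lambda$ takes the complement of $E$ conformally onto the complement of $[-2,J(\gamma)]$. The formula for the Green function of an interval gives
$$\sinh^2\frac{g(1)}2=\frac{J(1)-J(\gamma)}{J(\gamma)+2}=\frac{\varepsilon(\gamma-R^2)}{(\gamma+R)^2}\le2\eta\varepsilon ,$$
since $\gamma-R^2\le2\eta$ and $\gamma+R\ge1$. Hence $g(1)\le3\sqrt{\eta\varepsilon}$. In both cases $e^{-g(1)}\ge\vartheta$.

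The measure μ is a weak limit of finitely supported probability measures on attainable numbers. It has infinite support, so its Gram matrix on polynomials of degree at most $i$ is positive definite. By (3.1), there are therefore finitely many attainable $\lambda_j$ and numbers $c_j>0$ with sum one such that
$$\sum_jc_j|P(\lambda_j)|^2\ge(1-\delta)^2\vartheta^{2i}$$
for all the polynomials in (b).

For each $j$, take an example with eigenvalue $\lambda_j$ and unit eigenvector $w_j$. Form the direct sum of two copies of each example. This sum satisfies (a). Let $v$ have the parts $\sqrt{c_j}\operatorname{Re}w_j$ and $\sqrt{c_j}\operatorname{Im}w_j$ on the two copies. Then $\|v\|_2=1$, and for real $P$,
$$\rho(P(H))^2\ge\sum_jc_j|P(\lambda_j)|^2=\|P(H)v\|_2^2 .$$
This proves (b). □

The construction also shows that the constant in (2.5) is nearly sharp. Eigenvalues approach every point of the circle $|\lambda|=1-\eta$, on which $|\operatorname{Im}\lambda|/|1-\lambda|$ attains the value $1-\eta$. So for $\eta\le1/2$, the factor η cannot be replaced by anything larger than $(1-\eta)^{-2}-1=2\eta+O(\eta^2)$.

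The structural hypotheses cannot simply be dropped. Without symmetry of $A$, the Jacobi matrix can be a multiple of a cyclic permutation. Nor can M-splittings be replaced by arbitrary weak regular splittings: every example above is a single weak regular splitting, with $B=G^{-1}$ and weight 1.

The lower bound uses matrices whose entries vary widely. It does not exclude acceleration with zero weights for particular classes of problems.

## 4. Examples of accelerated multi-splittings

Throughout this section $A$ is a Stieltjes matrix, and δ is the required reduction of the Euclidean error.

*Example* 1. *Overlapping blocks.* In [13, Example 3], each processor solves with a principal submatrix of $A$. The weight of an unknown is the reciprocal of the number of blocks containing it. If that number never exceeds $q$, then $\eta\ge1/q$.

The inequality $G\ge I/b_{\max}$, applied to the vector $A\psi$ in the proof of Theorem 3, shows that $1-\rho_*\ge\lambda_1/b_{\max}\ge1/\operatorname{cond}_2(A)$. By Theorem 3,
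$$O\!\left(\frac{q}{\sqrt{1-\rho_*}}\,\log\frac{2q\operatorname{cond}_2(A)}{\delta}\right) \tag{4.1}$$
steps suffice. No regularity of the blocks or of the coefficients is needed. Moreover, $\rho_*$ refers to the best of all weights, including those of restricted additive Schwarz, and these weights need not be found. GMRES attains the same count for the preconditioned residual without knowledge of $\rho_*$.

*Example* 2. *Gauss–Seidel sweeps.* Replace each block solve in Example 1 by one Gauss–Seidel sweep, with each processor choosing its own ordering. Then $B_k$ is obtained by deleting off-diagonal entries of $A$, so it defines an M-splitting. The bound (4.1) holds with the value of $\rho_*$ for these splittings. No backward sweep is needed to restore symmetry.

*Example* 3. *Dissolutions.* Every dissolution satisfying the conditions of [13, Theorem 2] is an M-multi-splitting, whether or not its pieces $A_k$ are symmetric. Theorems 1–3 apply when $D_k$ is positive exactly on the unknowns touched by $A_k$.

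The second experiment in [13] is of this type. It treats a variable-coefficient problem on a square with a hole, with mesh width $1/(m+1)$. The blocks are segments of mesh lines, and $\eta=1/2$. The reported iteration counts are 17, 91 and 234 for $m=9$, 19 and 29. For the symmetric five-point discretization, $b_{\max}/\lambda_1=O(m^2)$. So Algorithm 1 needs $O(m\log(m/\delta))$ sweeps, with the same line solves and the same local communication. This is a consequence of Theorem 3; we report no new experiments.

Our upper bounds concern M-splittings and the H-matrix splittings of the Corollary. They do not cover general symmetric positive definite matrices, for which see [10], or added coarse-grid corrections.
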